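# Fractional Points of Minimum Rank in Semidefinite Relaxations for Max-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q_t(K_n)$ be the $t$-th Lasserre relaxation of the cut polytope, viewed as a set of correlation matrices of order $n$. Call a point of it *fractional* if it lies outside the cut polytope. We ask what the fractional points of minimum rank are. We show that no point of rank at most $2t+1$ is fractional; this improves the bound $t+1$ of Laurent and is best possible. For $t\ge1$ we find all fractional points of rank $2t+2$. Up to repeating rows and columns and changing signs, they form one explicit rational family of matrices of order $2t+3$. Each of them violates a switched odd clique inequality, and the family contains the unique optimal solution for an open set of edge weights. We also determine the sharp rank bounds for moments of higher degree. Finally, every face of the cut polytope of dimension at most $2t+1$ is a face of $Q_t(K_n)$, whereas, for suitable $n$, some simplex face of dimension $O(t)$ is not.

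**MSC 2020.** 05C50, 52B12, 90C22, 90C27.

**Key words.** Max-cut, Lasserre hierarchy, moment matrix, rank, sum of squares, Trubin property.

## 1 Introduction

### 1.1 Preamble

A semidefinite relaxation of max-cut assigns a unit vector to each node of a graph. If these vectors span a line, they describe a cut. For the basic relaxation, two dimensions already allow a fractional solution, namely the directions of the three sides of a triangle. One expects that a stronger relaxation needs more dimensions in order to fail.

Anjos and Wolkowicz [1] confirmed this for a second lifting of max-cut, which has no fractional solution in dimension two. Laurent [17, Theorem 20] proved that the Lasserre relaxation [15] of level $t$ has none in dimension $t+1$. In the other direction, Grigoriev [11] and Laurent [16] showed that the regular simplex in dimension $2t+2$ is a fractional solution at level $t$; see also [5, 13]. Fawzi, Saunderson and Parrilo [10] proved that this example has the smallest possible number of *nodes*.

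In this paper we show that it also has the smallest possible *dimension*, whatever the number of nodes. We then describe all other examples in that dimension. They are the analogues at level $t$ of the triangles.

### 1.2 The relaxations and their faces

Set $\Omega_n:=\{\pm1\}^n$ and $x^I:=\prod_{i\in I}x_i$. Let $R_k$ be the space of functions on $\Omega_n$ spanned by the $x^I$ with $|I|\le k$ and $|I|\equiv k \pmod 2$. Thus $R_k$ consists of the restrictions of the homogeneous polynomials of degree $k$, and $R_k=\{0\}$ for $k<0$.

A *functional of level $t$* is a linear map $L:R_{2t+2}\to\mathbb R$ such that
$$L(1)=1,\qquad L(p^2)\ge0\ \text{ for all } p\in R_{t+1}.$$
For $1\le j\le t+1$, its reduced moment matrix $\widetilde M_j(L):=(L(x^Ix^J))$ is indexed by the monomials of $R_j$. When $L$ is the evaluation at a point of $\Omega_n$, this matrix is a *cut matrix*.

In the notation of [17], $\mathcal F_t(n)$ is the set of matrices $\widetilde M_{t+1}(L)$, and $Q_t(K_n)$ is the set of matrices
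$$X=\widetilde M_1(L)=(L(x_ix_k))_{i,k=1}^n.$$
Here we identify a matrix having an all ones diagonal with the vector of its off-diagonal entries. The set $Q_t(K_n)$ contains the cut polytope $\mathrm{CUT}(K_n)=\operatorname{conv}\{xx^T\mid x\in\Omega_n\}$. Its other points are called *fractional*.

Our hypotheses always concern the rank of $X$. Exactness criteria involving the rank of the full moment matrix (see, e.g., [6]) are of a different nature, since that rank can be exponential in $t$ when $X$ has rank $2t+1$. For $t=1$, the two ranks are compared in [2].

Points of small rank are related to faces of small dimension. Every edge of $\mathrm{CUT}(K_n)$ is a face of $Q_0(K_n)$ [18]; this is the *Trubin property*. Any three cuts form a face of the metric polytope [7], and hence of $Q_1(K_n)$. Let $\tau(t)$ be the largest integer such that, for all $n$, every face of $\mathrm{CUT}(K_n)$ of dimension at most $\tau(t)$ is a face of $Q_t(K_n)$. The results quoted in Section 1.1 give a linear lower bound and a quadratic upper bound on $\tau(t)$. Our second question is which order is correct.

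### 1.3 Contents of the paper

In Section 2 we show that a fractional point of $Q_t(K_n)$ has rank at least $2t+2$ (Theorem 2). For $2\le j\le t+1$, we also find the best bound on the rank of $X$ that forces $\widetilde M_j(L)$ to be a convex combination of cut matrices (Theorem 3). Section 3 contains the classification of the fractional points of rank $2t+2$ for $t\ge1$ (Theorem 6). In Section 4 we prove that
$$2t+1\le\tau(t)\le C(t+1)$$
for an absolute constant $C$. In Section 5 we recover one of the numerical values of [17] from an explicit matrix.

**Notation.** Throughout, $d:=t+1$ and $e$ is the all ones vector. On any cube, $\chi$ denotes the product of all the coordinates, and the spaces $R_k$ refer to the cube under consideration. A function $h$ has *parity $k$* if $h(-x)=(-1)^kh(x)$. We will use two elementary facts repeatedly.

**Lemma 1.**

*(i) Let $k\in\mathbb Z$ and let $h$ be a function of parity $k$ on $\Omega_n$. Then $\sum_xh(x)q(x)=0$ for all $q\in R_k$ if and only if $\chi h\in R_{n-k-2}$.*

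*(ii) Let $L$ have level $t$ and let $\ell\in R_1$ satisfy $L(\ell^2)=0$. Then $L(\ell q)=0$ for all $q\in R_{2d-1}$.*

**Proof.** (i) The first condition says that $h$ involves only monomials $x^I$ with $|I|\ge k+2$. Multiplication by $\chi$ replaces $I$ by its complement.

(ii) For a monomial $x^I\in R_{d-1}$ we have $L((\ell x^I)^2)=L(\ell^2)=0$. By the Cauchy–Schwarz inequality, $L(\ell x^Ip)=0$ for all $p\in R_d$. The products $x^Ip$ span $R_{2d-1}$. □

## 2 Points of Small Rank

**Theorem 2.** *Let $t\ge0$ and $X\in Q_t(K_n)$. Assume that $\operatorname{rank}X\le2t+1$, or that $\operatorname{rank}X=2t+2$ and the range of $X$ meets $\Omega_n$. Then $X\in\mathrm{CUT}(K_n)$.*

The cuts in a decomposition of $X$ come from $\pm1$ vectors in its range. Such a vector is determined by $\operatorname{rank}X$ of its coordinates. Hence, if an optimal solution of the relaxation satisfies the hypothesis of Theorem 2, a maximum cut is found by inspecting at most $2^{2t+1}$ candidates.

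**Theorem 3.** *Let $2\le j\le t+1$ and $\rho:=\max(t+2,\ 2t+4-2j)$. If $L$ has level $t$ and $\operatorname{rank}\widetilde M_1(L)\le\rho$, then $\widetilde M_j(L)$ is a convex combination of cut matrices. The statement is false with $\rho+1$ in place of $\rho$.*

Theorem 20 of [17] decomposes the whole matrix $\widetilde M_{t+1}(L)$ into cut matrices. The case $j=t+1$ shows that, for $t\ge1$, the best rank bound ensuring such a decomposition is $t+2$.

### 2.1 Reduction to a basis

Let $L$ have level $t$, and assume that $X:=\widetilde M_1(L)$ has rank $r\le2d$. Renumber the nodes so that the first $r$ rows of $X$ are linearly independent. Write row $k$ as a combination of these rows, with coefficients $a_{k1},\dots,a_{kr}$, and set
$$\ell_k(u):=\sum_{i=1}^ra_{ki}u_i,\qquad \phi(u):=(\ell_1(u),\dots,\ell_n(u))\qquad(u\in\mathbb R^r).$$
Then $\ell_i(u)=u_i$ for $i\le r$, and $\phi$ maps $\mathbb R^r$ onto the range of $X$. The $\pm1$ vectors in this range correspond to the points of
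$$Z:=\{u\in\Omega_r\mid \ell_k(u)^2=1\text{ for all }k\}.$$

As $r\le2d$, every even function on $\Omega_r$ belongs to $R_{2d}$. So there is an even function $\mu$ on $\Omega_r$ such that $L(p)=\sum_u\mu(u)p(u)$ for every even function $p$ of $x_1,\dots,x_r$. In particular,
$$\sum_u\mu(u)=1,\qquad\sum_u\mu(u)p(u)^2\ge0\quad(p\in R_d).\tag{1}$$

**Lemma 4.** *For every homogeneous polynomial $P$ in $n$ variables, of even degree at most $2d$,*
$$L(P)=\sum_{u\in\Omega_r}\mu(u)P(\phi(u)).\tag{2}$$
*Moreover, there are scalars $c_k$ such that*
$$(\ell_k^2-1)\,\mu=c_k\,\chi\quad\text{on }\Omega_r\qquad(k=1,\dots,n).\tag{3}$$
*If $r<2d$ or $Z\ne\emptyset$, then all $c_k$ are zero and $\mu$ vanishes outside $Z$.*

**Proof.** After multiplying by a power of $x_1^2$, we may assume that $P$ has degree $2d$. The polynomial $P(x)-P(\phi(x_1,\dots,x_r))$ is a combination of the linear forms $x_k-\ell_k(x_1,\dots,x_r)$, with homogeneous coefficients of degree $2d-1$. The coefficient vectors of these linear forms lie in $\ker X$. Hence (2) follows from Lemma 1(ii).

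Let $q$ be homogeneous of degree $2d-2$ in $x_1,\dots,x_r$. The polynomials $x_k^2q$ and $x_1^2q$ agree on $\Omega_n$. By (2), the even function $(\ell_k^2-1)\mu$ is therefore orthogonal to $R_{2d-2}$. Lemma 1(i) gives
$$\chi\,(\ell_k^2-1)\,\mu\in R_{r-2d}.$$
This space is $\{0\}$ if $r<2d$, and consists of the constants if $r=2d$. This proves (3). If $Z\neq\emptyset$, evaluating (3) at a point of $Z$ shows that $c_k=0$. Finally, when all $c_k$ are zero, (3) says that $\mu$ vanishes outside $Z$. □

### 2.2 Sums of squares on a subset of the cube

By [10], the principal submatrix of $X$ indexed by the basis is a convex combination of cut matrices. This does not suffice, since the cuts obtained need not come from $Z$. We need a version of that theorem for subsets of the cube.

For $Z=\Omega_r$, the next result is due to Fawzi, Saunderson and Parrilo [10] when $j=1$, and to Sakaue, Takeda, Kim and Ito [19] in general. We keep their idea of turning high degrees into low degrees by multiplying by $\chi$. An orthogonal splitting takes the place of their chordal decomposition.

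**Proposition 5.** *Let $j\ge1$ and $r\le2d+2-2j$, and let $Z\subseteq\Omega_r$ satisfy $Z=-Z$. If $f\in R_{2j}$ is positive on $Z$, then $f$ agrees on $Z$ with a sum of squares of elements of $R_d$.*

**Proof.** Let $H$ be the space of functions of parity $d$ on $Z$, with the inner product
$$\langle g,h\rangle:=\sum_{u\in Z}\frac{g(u)h(u)}{f(u)}.$$
Every orthonormal basis $(h_i)$ of $H$ satisfies
$$2\sum_ih_i^2=f\quad\text{on }Z.\tag{4}$$
Indeed, the left hand side does not depend on the basis, and (4) is clear for a basis of functions supported on antipodal pairs.

Let $U\subseteq H$ consist of the restrictions of the functions $fq$ with $q\in R_{d-2j}$. Choose an orthonormal basis adapted to $H=U\oplus U^\perp$. The elements of $U$ are restrictions of elements of $R_d$.

Now let $h\in U^\perp$, and extend it by zero to $\Omega_r$. Then $\sum_uh(u)q(u)=0$ for all $q\in R_{d-2j}$. By Lemma 1(i),
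$$\chi h\in R_{r-d+2j-2},\qquad\text{where } r-d+2j-2\le d.$$
Thus one of $\chi h$ and $u_1\chi h$ belongs to $R_d$, and both have square $h^2$. Hence (4) is the required representation. □

### 2.3 Proof of Theorems 2 and 3

Set $j:=1$ in the case of Theorem 2. Under the hypotheses of either theorem, we have $r<2d$, or $r=2d$ and $Z\ne\emptyset$. So $\mu$ vanishes outside $Z$ by Lemma 4, and $Z\neq\emptyset$ by (1).

Suppose first that $r\le2d+2-2j$. If $\widetilde M_j(L)$ is not a convex combination of cut matrices, separation gives a homogeneous polynomial $P$ of degree $2j$ which is positive on $\Omega_n$ and has $L(P)<0$. The function $f:=P\circ\phi$ belongs to $R_{2j}$ and is positive on $Z$. Proposition 5, together with (1) and (2), gives $L(P)\ge0$, a contradiction. This proves Theorem 2.

Suppose next that $r\le d+1$. Then $R_d$ contains all functions of parity $d$ on $\Omega_r$, so (1) implies $\mu\ge0$. Now (2) expresses $L$ as a convex combination of evaluations at points of $\Omega_n$. This proves the first assertion of Theorem 3.

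It remains to give counterexamples with $n=\rho+1$.

*Case 1: $2j\ge d+1$.* Here $n=d+2$ and $\dim R_d=2^{n-1}-1$. Set $\lambda:=2^{n-1}/(2^{n-1}-1)$. The Cauchy–Schwarz inequality gives $2\lambda p(e)^2\le\sum_xp(x)^2$ for $p\in R_d$. Hence a positive multiple $L$ of the map
$$p\mapsto\sum_xp(x)-2\lambda p(e)$$
has level $t$. The indicator function of $\{e,-e\}$ belongs to $R_{2j}$, and $L$ is negative on it since $\lambda>1$.

*Case 2: $2j\le d$.* Here $n=2m+1$, where $m:=d+1-j\ge j$. Consider the function
$$f(x):=\prod_{i=1}^j\big((e^Tx)^2-(2i-1)^2\big)\in R_{2j},$$
which is nonnegative on $\Omega_n$. Kurpisz, Leppänen and Mastrolilli [14, Theorem 2] construct a linear functional with $L(1)=1$ and $L(f)<0$ which is nonnegative on the squares of all polynomials of degree at most $m+j-1=d$. Its restriction to $R_{2d}$ is the desired example. □

## 3 The Fractional Points of Rank $2t+2$

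Call $b\in\mathbb R^{2t+3}$ a *majority vector* if any $t+1$ of the numbers $|b_i|$ have a smaller sum than the other $t+2$. Such a vector has no zero entry, and $b^Tx\ne0$ for all $x\in\Omega_{2t+3}$. Define
$$X(b):=\left(\sum_{x\in\Omega_{2t+3}}\frac{\chi(x)}{b^Tx}\right)^{-1}\sum_{x\in\Omega_{2t+3}}\frac{\chi(x)}{b^Tx}\,xx^T.\tag{5}$$
We will see that the normalizing sum is nonzero. For $t=0$, the numbers $|b_i|$ are the side lengths of a triangle. For $b=e$, the matrix $X(b)$ is the Gram matrix of the regular simplex.

A matrix $X$ of order $n$ is an *extension* of a matrix $X'$ of order $m$ if
$$X_{ik}=\epsilon_i\epsilon_kX'_{\pi(i)\pi(k)}$$
for some signs $\epsilon_i$ and some surjection $\pi:\{1,\dots,n\}\to\{1,\dots,m\}$. Substituting variables shows that extension preserves the rank, as well as membership and non-membership in $Q_t$ and in the cut polytope.

For $\epsilon\in\{0,\pm1\}^n$ with an odd number of nonzero entries, the *switched odd clique inequality*
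$$\epsilon^TX\epsilon\ge1\tag{6}$$
is valid for $\mathrm{CUT}(K_n)$.

**Theorem 6.** *Let $t\ge1$. The fractional points of $Q_t(K_n)$ of rank $2t+2$ are exactly the extensions of order $n$ of the matrices $X(b)$, where $b\in\mathbb R^{2t+3}$ is a majority vector. Each of them violates an inequality (6) supported on $2t+3$ nodes.*

In particular, such a point involves exactly $2t+3$ distinct lines, however large $n$ is. The assumption $t\ge1$ is needed, since $Q_0$ admits any number of lines in the plane.

### 3.1 A preliminary result

In this subsection $t\ge0$ and $n=2d+1$. We fix $b\in\mathbb R^n$ such that $\ell(x):=b^Tx$ has no zero on $\Omega_n$, and consider the bilinear form
$$B(p,q):=\sum_{x\in\Omega_n}\frac{\chi(x)}{\ell(x)}\,p(x)q(x).$$

For $b=e$, the weights $\chi/\ell$ describe the Grigoriev–Laurent functional; see [14, Section 3.1]. As no symmetry is available in general, we compute the signature of $B$ instead of its eigenvalues. This is an elementary relative of the Eisenbud–Levine signature formula [8]. Cayley–Bacharach relations such as Lemma 1(i) were used to construct positive functionals by Blekherman [4]. The antichain argument below is that of Erdős [9].

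**Lemma 7.** *The restriction of $B$ to $R_d$ has rank $\binom{2d}d$. It is positive or negative semidefinite if and only if $b$ is a majority vector.*

**Proof.** Let $H$ be the space of all functions of parity $d$ on $\Omega_n$. The form $B$ is diagonal and nondegenerate in a basis of $H$ consisting of functions supported on antipodal pairs. Its signature (positive index minus negative index) is
$$\sigma=\sum_{x:\ \ell(x)>0}\chi(x).$$

By Lemma 1(i), the $B$-orthogonal complement of $R_d$ in $H$ is $N:=\ell R_{d-1}$, which is contained in $R_d$. So $N$ is totally isotropic and $N^\perp=R_d$. Therefore $B$ induces on $R_d/N$ a nondegenerate form with the same signature $\sigma$. We have
$$\dim R_d/N=\sum_{k=0}^d(-1)^{d-k}\binom{2d+1}k=\binom{2d}d.$$
Hence $B$ is semidefinite on $R_d$ if and only if $|\sigma|=\binom{2d}d$.

Permuting the entries of $b$ or changing their signs does not change $|\sigma|$. So assume $b_1\ge\dots\ge b_n\ge0$. Summing over $x_n$ first gives
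$$\sigma=\sum_{u\in\mathcal A}\chi(u),\qquad \mathcal A:=\Big\{u\in\Omega_{2d}\ \Big|\ \big|\textstyle\sum_{i\le2d}b_iu_i\big|<b_n\Big\}.$$
Changing a coordinate of $u$ from $-1$ to $1$ raises $\sum_ib_iu_i$ by at least $2b_n$. Thus $\mathcal A$ is an antichain.

By Sperner's theorem [21], $|\mathcal A|\le\binom{2d}d$, with equality only for the middle layer $\{u\mid e^Tu=0\}$. As $\chi$ is constant on this layer, $|\sigma|=\binom{2d}d$ holds exactly when $\mathcal A$ contains the layer. This means that
$$b_1+\dots+b_d-b_{d+1}-\dots-b_{2d}<b_n,$$
which is the definition of a majority vector. □

**Lemma 8.** *A functional $L$ of level $t$ with $L(\ell^2)=0$ exists if and only if $b$ is a majority vector. It is then unique and $\widetilde M_1(L)=X(b)$. Moreover, $\ker X(b)=\mathbb Rb$ and $\epsilon^TX(b)\epsilon<1$, where $\epsilon$ is the vector of signs of $b$.*

**Proof.** Let $L$ be such a functional. The space $R_{2d}$ contains all even functions on $\Omega_n$, so $L(p)=\sum_x\mu(x)p(x)$ for an even function $\mu$. By Lemma 1, $\chi\ell\mu\in R_0$. Thus $\mu$ is a nonzero multiple of $\chi/\ell$. This proves uniqueness and formula (5), and $b$ is a majority vector by Lemma 7.

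Conversely, let $b$ be a majority vector. The matrix of $B$ in the monomial basis of $R_d$ is semidefinite and nonzero. All its diagonal entries equal $\sum_x\chi(x)/\ell(x)$, so this sum is nonzero. Dividing $\chi/\ell$ by it gives a functional of level $t$, which satisfies $L(\ell^2)=0$ because $\sum_x\chi(x)\ell(x)=0$.

If $c\in\ker X(b)$, then Lemma 1 shows in the same way that $\chi\cdot(c^Tx)\cdot\mu$ is constant. Hence $c$ is a multiple of $b$.

For the last claim, we may assume that $b_1\ge\dots\ge b_n>0$ and $b_{d+1}=1$. Then
$$\|e-b\|_1=(b_1+\dots+b_d)-(b_{d+2}+\dots+b_n)<1.$$
The entries of $X(b)$ lie in $[-1,1]$, and so
$$e^TX(b)e=(e-b)^TX(b)(e-b)\le\|e-b\|_1^2<1.\qquad\square$$

Thus $X(b)$ is a fractional point of rank $2t+2$. This shows that the bound $2t+1$ in Theorem 2 is best possible for every $t\ge0$.

### 3.2 Proof of Theorem 6

By Lemma 8, the extensions of the matrices $X(b)$ have all the stated properties. Conversely, let $X=\widetilde M_1(L)$ be fractional of rank $r=2d$. We use the notation of Section 2.1.

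By Theorem 2, the set $Z$ is empty. As $\mu\ne0$, some scalar $c_k$ in (3) is nonzero, say $c_{r+1}$. Write $\ell_{r+1}(u)=a^Tu$. By (3), neither $\mu$ nor $(a^Tu)^2-1$ has a zero on $\Omega_r$.

Set $b:=(a,-1)\in\mathbb R^{2d+1}$. Then $b^Tx$ has no zero on $\Omega_{2d+1}$, and $L((b^Tx)^2)=0$. Apply Lemma 8 to the restriction of $L$ to the first $2d+1$ variables. It shows that $b$ is a majority vector and that the corresponding principal submatrix of $X$ is $X(b)$. In particular, all $a_i$ are nonzero.

We now show that each row $k>r+1$ of $X$ equals one of the first $r+1$ rows, up to sign. Since $\mu$ has no zero, (3) gives
$$\ell_k(u)^2-1=\kappa\,\big((a^Tu)^2-1\big)\quad\text{on }\Omega_r,\qquad\kappa:=c_k/c_{r+1}.$$
Write $a_{ki}=\theta_ia_i$. Comparing coefficients, we obtain
$$\theta_i\theta_{i'}=\kappa\quad(i\ne i'),\qquad\sum_i\theta_i^2a_i^2-1=\kappa\,(\|a\|^2-1).\tag{7}$$

If $\kappa=0$, then (7) shows that $\ell_k=\pm u_i$ for some $i$. If $\kappa\ne0$, then all $\theta_i$ have a common value $\theta$, because $r\ge3$. Thus $\kappa=\theta^2$, and the second equation in (7) gives $\theta^2=1$. So $\ell_k=\pm\ell_{r+1}$. Hence $X$ is an extension of $X(b)$. □

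### 3.3 The matrices $X(b)$ as optimal solutions

The next result shows that the matrices $X(b)$ are the optimal solutions for an open set of instances. It applies in particular to all small perturbations of the unweighted complete graph.

**Proposition 9.** *Let $t\ge0$, $n=2t+3$, and let $b^0$ be a majority vector. For all weights $w$ sufficiently close to $(b^0_ib^0_k)_{i<k}$, the function $\sum_{i<k}w_{ik}X_{ik}$ has a unique minimizer over $Q_t(K_n)$. This minimizer is $X(b)$ for some majority vector $b$.*

**Proof.** Set $\ell(x):=(b^0)^Tx$, and let $L_0$ be the functional given by Lemma 8. Consider the map
$$\Psi:\mathbb R^n\times R_{2d-2}\times\mathbb R\to R_{2d},\qquad\Psi(b,s,\gamma):=(b^Tx)^2s+\gamma.$$
Its derivative at $(b^0,1,0)$ has image $\ell\,(R_1+\ell R_{2d-2})+\mathbb R$.

If $\ell'\in R_1\cap\ell R_{2d-2}$, then $L_0(\ell'^2)=0$, and so $\ell'\in\mathbb R\ell$ by Lemma 8. Since $\dim R_{2d-2}=2^{n-1}-n$, the space $\ell\,(R_1+\ell R_{2d-2})$ has dimension $2^{n-1}-1$. It lies in $\ker L_0$, and hence does not contain $1$. As $\dim R_{2d}=2^{n-1}$, the derivative is surjective.

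Consequently, for $w$ close to $(b^0_ib^0_k)$ we can write
$$2\sum_{i<k}w_{ik}x_ix_k+\|b^0\|^2=(b^Tx)^2s+\gamma\tag{8}$$
with $(b,s)$ close to $(b^0,1)$. Then $b$ is a majority vector. Moreover, $s-\frac12$ is a sum of squares of elements of $R_{d-1}$. Indeed, the constant $\frac12$ has a positive definite Gram matrix, and the linear map from Gram matrices to $R_{2d-2}$ is onto.

So every functional $L$ of level $t$ takes a value at least $\gamma+\frac12L((b^Tx)^2)$ on (8). By Lemmas 1(ii) and 8, exactly one functional takes the value $\gamma$, and its matrix is $X(b)$. □

## 4 Common Faces of $\mathrm{CUT}(K_n)$ and $Q_t(K_n)$

**Theorem 10.** *Let $t\ge0$ and let $F$ be a face of $\mathrm{CUT}(K_n)$. If the vectors $x\in\Omega_n$ with $xx^T\in F$ span a space of dimension at most $2t+2$, then $F$ is a face of $Q_t(K_n)$. This holds in particular if $\dim F\le2t+1$.*

**Proof.** Let $E$ be this span. Suppose that $\alpha X_1+(1-\alpha)X_2\in F$, where $0<\alpha<1$ and $X_1,X_2\in Q_t(K_n)$. The range of each $X_i$ is contained in $E$. Either it has dimension at most $2t+1$, or it equals $E$ and thus meets $\Omega_n$. By Theorem 2, $X_i\in\mathrm{CUT}(K_n)$, and hence $X_i\in F$.

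Linearly independent vectors $x$ give linearly independent matrices $xx^T$. So $\dim E\le\dim F+1$, which proves the last claim. □

The bound $2t+2$ on the span is sharp. Indeed, the inequality $e^TXe\ge1$ defines a facet of $\mathrm{CUT}(K_{2t+3})$ [3], and it is not valid for $Q_t(K_{2t+3})$. This facet has dimension quadratic in $t$. There are much smaller examples.

**Theorem 11.** *There is a constant $C$ with the following property. For every $t\ge0$, there exist $n\le C(t+1)$ and a face of $\mathrm{CUT}(K_n)$ which is a simplex with at most $n$ vertices and is not a face of $Q_t(K_n)$.*

To prove this, we start from a system of parity equations on which the relaxation is wrong. We then switch the fractional solution by the rows of a Hadamard matrix. The average of the switched solutions will be the barycenter of a small face of the cut polytope.

### 4.1 A system of parity equations

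The functional in the next lemma is obtained by the method of Grigoriev [12] and Schoenebeck [20]. We arrange in addition that the system has only constant solutions.

We use the following standard fact [22, Theorem 4.4]. There is $\alpha>0$ such that, for every $m$, there is a bipartite multigraph with $m$ nodes on each side, in which all left nodes have degree $7$ and every set $S$ of at most $\alpha m$ left nodes has at least $5|S|$ neighbors.

**Lemma 12.** *There is a constant $C_0$ with the following property. For every $t\ge0$ there exist a finite set $W$, a family $\mathcal T\subseteq W^4$ of at most $C_0(t+1)$ quadruples covering $W$, and a functional $L$ of level $t$ on $\{\pm1\}^W$ such that:*

*(i) the equations $z_{a_1}z_{a_2}z_{a_3}z_{a_4}=1$ $(a\in\mathcal T)$ have only the solutions $z=\pm e$ in $\{\pm1\}^W$;*

*(ii) $L(z_{a_1}z_{a_2}z_{a_3}z_{a_4})=1$ for all $a\in\mathcal T$;*

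*(iii) some entry of $\widetilde M_1(L)$ is zero.*

**Proof.** Set $k:=8(t+1)$ and $m:=\lceil2k/\alpha\rceil$. We identify vectors in $\mathrm{GF}(2)^m$ with subsets of $\{1,\dots,m\}$. Let $A_0$ be the biadjacency matrix modulo $2$ of a multigraph as above, with columns indexed by the left nodes. If $|S|\le\alpha m$, then at least $2\cdot5|S|-7|S|=3|S|$ right nodes receive exactly one edge from $S$. So $|A_0S|\ge3|S|$.

Choose a diagonal matrix $D$ such that $A:=A_0+D$ is invertible over $\mathrm{GF}(2)$. This is possible, since the entries of $D$ can be chosen one after the other to make each leading principal minor equal to $1$. The columns of $A$ have size at most $8$, and
$$|AS|\ge2|S|\qquad\text{whenever }|S|\le\alpha m.\tag{9}$$

Set $\mathcal N:=\{AS\mid|S|\le\alpha m\}$. By (9), $\mathcal N$ contains no singleton. For sets of size at most $k$, write $I\sim J$ if $I\Delta J\in\mathcal N$. In this case (9) shows that $I\Delta J=AS$ with $|S|\le k$. As $2k\le\alpha m$, the relation $\sim$ is an equivalence relation.

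Define a linear functional $L_0$ on the functions of $u\in\Omega_m$ by $L_0(u^I):=1$ if $I\in\mathcal N$, and $L_0(u^I):=0$ otherwise. Its moment matrix indexed by the sets of size at most $k$ is block diagonal with all ones blocks. Hence $L_0(p^2)\ge0$ whenever $\deg p\le k$.

Let $W$ consist of all subsets of columns of $A$. It contains $\emptyset$ and all singletons. Let $\mathcal T$ consist of the quadruples
$$(\emptyset,\{i\},I\setminus\{i\},I)\quad(i\in I\in W),\qquad(\emptyset,\emptyset,\emptyset,I)\quad(I\text{ a column of }A).$$
There are $O(m)$ of them. A solution with $z_\emptyset=1$ has the form $z_I=u^I$, where $u^I=1$ for every column $I$. Since $A$ is invertible, $u=e$. This proves (i).

Define $L$ by substituting $z_I:=u^I$ and applying $L_0$. The substitution multiplies degrees by at most $8$, so $L$ has level $t$. Property (ii) holds because the columns of $A$ belong to $\mathcal N$. Finally, $L(z_\emptyset z_{\{1\}})=0$, which gives (iii). □

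### 4.2 Proof of Theorem 11

Apply Lemma 12 with $3t+2$ in place of $t$. By repeating some quadruples, we may assume that their number is $2^{K-2}$, where $2^K=O(t+1)$.

Partition the group $\Gamma:=\mathrm{GF}(2)^K$ into the cosets of a two-dimensional subspace. Assign one quadruple to each coset, and its four entries to the four elements of the coset. This defines a surjection $\pi:\Gamma\to W$.

**The face.** Take $N:=2^{K+1}$ variables $h_\beta,g_\beta\in\{\pm1\}$ $(\beta\in\Gamma)$ and consider the equations
$$\begin{array}{ll}
h_{\beta_1}h_{\beta_2}h_{\beta_3}h_{\beta_4}=1&\text{for distinct }\beta_1,\dots,\beta_4\text{ with sum }0,\\
g_\beta h_\beta g_\gamma h_\gamma=1&\text{for }\beta\ne\gamma\text{ with }\pi(\beta)=\pi(\gamma),\\
\prod_{\beta\in J}g_\beta=1&\text{for each coset }J.
\end{array}\tag{10}$$

The first line says that $h$ or $-h$ is a character of $\Gamma$. The second says that $g_\beta=h_\beta z_{\pi(\beta)}$ for some $z\in\{\pm1\}^W$. The third then says that $z$ solves the system of Lemma 12(i), so that $g=\pm h$. Hence, up to sign, the solutions of (10) form the set
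$$\mathcal H:=\{(h,\pm h)\mid h\text{ a character of }\Gamma\}.$$
These are $N$ pairwise orthogonal vectors of $\Omega_N$. Thus
$$\frac1N\sum_{w\in\mathcal H}ww^T=I.\tag{11}$$

The system (10) is linear over $\mathrm{GF}(2)$, so we can keep at most $N$ of its equations without changing the solutions. For each remaining equation, say $v_1v_2v_3v_4=1$, add a node and attach to it the linear form
$$\tfrac12(v_1+v_2+v_3-v_4).\tag{12}$$
For $v\in\Omega_4$, this form takes a value $\pm1$ exactly when $v_1v_2v_3v_4=1$.

We now have $n\le2N$ nodes. Let $T$ be the $n\times N$ matrix which appends to a vector the values of the forms (12), and set
$$F:=\{X\in\mathrm{CUT}(K_n)\mid\operatorname{range}X\subseteq\operatorname{range}T\}.$$
This is a face of $\mathrm{CUT}(K_n)$, with vertices $Tww^TT^T$ $(w\in\mathcal H)$. The vectors $Tw$ are linearly independent, so $F$ is a simplex with $N$ vertices. By (11), its barycenter is $TT^T$.

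**A second decomposition of the barycenter.** Fix $o\in W$. For $w=(h,g)\in\mathcal H$, define a map $\psi_w:\{\pm1\}^W\to\Omega_n$ as follows. Its first $N$ coordinates are
$$h_\beta\,z_o\quad\text{and}\quad g_\beta\,z_{\pi(\beta)}\qquad(\beta\in\Gamma).$$
If $v_1,\dots,v_4$ are the four coordinates occurring in an equation, then the coordinate at the corresponding added node is
$$\tfrac12(v_1+v_2+v_3-v_1v_2v_3)\in\{\pm1\}.\tag{13}$$

All coordinates of $\psi_w$ belong to $R_3$, and $L$ has level $3t+2$. So $p\mapsto L(p\circ\psi_w)$ is a functional of level $t$. Let $X_w\in Q_t(K_n)$ be its matrix.

For every equation we have $L(v_1v_2v_3v_4)=1$. For the first two lines of (10) the product is identically $1$, and for the third we use Lemma 12(ii). The square of the difference between (12) and (13) is $\frac12(1-v_1v_2v_3v_4)$, so $L$ vanishes on it. Therefore the range of $X_w$ is contained in that of $T$. It follows that
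$$X_w=T\operatorname{diag}(w)\,G\,\operatorname{diag}(w)\,T^T,$$
where $G$ is the leading principal submatrix of order $N$ of $X_e$. As $G$ has an all ones diagonal, (11) gives
$$\frac1N\sum_{w\in\mathcal H}X_w=TT^T\in F.$$

Suppose that $F$ is a face of $Q_t(K_n)$. Then $X_e\in F$. The block of $X_e$ indexed by the variables $h_\beta$ is the all ones matrix. So $X_e$ is a convex combination of the two vertices of $F$ given by the trivial character. Hence its block indexed by the variables $g_\beta$ is also the all ones matrix. But this block is $(L(z_{\pi(\beta)}z_{\pi(\gamma)}))_{\beta,\gamma\in\Gamma}$, which has a zero entry by Lemma 12(iii). This contradiction proves the theorem. □

## 5 A Numerical Example for $n=7$

Let $c:=(2,2,1,1,1,1,1)^T$. The hypermetric inequality
$$\sum_{i<k}c_ic_kX_{ik}\ge-6\tag{14}$$
defines a facet of $\mathrm{CUT}(K_7)$. The minimum of its left hand side over $Q_2(K_7)$ was computed numerically in [17, Figure 1] as $-6.051882$.

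The vector $b=(b_1,b_2,1,1,1,1,1)$ is a majority vector whenever $u:=b_1+b_2\in(1,3)$ and $v:=b_1-b_2\in(-1,1)$. Set $P(z):=(z^2-1)(z^2-9)(z^2-25)$. For a univariate polynomial $f$ of degree at most two, partial fractions give
$$\sum_{x\in\Omega_5}\frac{\chi(x)f(e^Tx)}{z+e^Tx}=-2^5\,5!\;\frac{f(-z)}{P(z)}.$$
Applying this in (5) for each value of $(x_1,x_2)$, we obtain
$$c^TX(b)c=\frac{(4-u)^2P(v)-v^2P(u)}{P(v)-P(u)}.$$

For $b_1=1.579$ and $b_2=1.229$, this equals $0.8962357\ldots$. The left hand side of (14) is then
$$\tfrac12\big(c^TX(b)c-13\big)=-6.051882\ldots$$
So the reported value is attained, to all printed digits, by a fractional point of minimum rank. We do not prove that the exact minimum is attained in the family (5).

## 6 Concluding Remarks

**The 0/1 formulation.** The usual affine bijection between $\mathrm{CUT}(K_{n+1})$ and the boolean quadric polytope acts on first order moment matrices by congruence. It therefore preserves rank. So Theorems 2, 6, 10 and 11 carry over to unconstrained 0/1 quadratic programming.

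**The exact value of $\tau(t)$.** Theorems 10 and 11 determine the order of $\tau(t)$, but our constant $C$ is large. We have $\tau(0)=1$, and we do not know $\tau(t)$ for any $t\ge1$.

**Faces before and after projection.** Problem 22 of [17] asks whether any $2^{t+1}$ cut matrices form a face of $\mathcal F_t(n)$. We have not addressed that problem. Theorem 11 shows that no statement of this exponential kind holds for the projection $Q_t(K_n)$, even for cuts which already form a face of the cut polytope.
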